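# The Dimension-Free Stability Boundary of Fixed-Step Algorithms Tuned for Quadratics Lies Between Condition Ratios 39 and 49

Claude

*Autonomous unpublished manuscript*

Abstract— **The tuned Heavy-ball algorithm attains the optimal rate $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on quadratics, but it converges on all smooth strongly convex functions only for condition ratios $\kappa<9+4\sqrt5\approx17.94$. We ask how far this boundary can be moved while keeping the rate $q$. We allow every deterministic first-order algorithm with predetermined scalar coefficients and require convergence uniformly in the dimension. For $\kappa\le39$ we construct a periodic algorithm that has rate $q$ on quadratics and converges linearly on the whole class. For $\kappa>49$ we prove that rate $q$ on quadratics forces exponential growth of the worst-case error. We also show that a single boundary exists between these values, although we do not find it exactly. The proofs use non-causal, time-varying integral quadratic constraints (IQCs).**

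## I. INTRODUCTION

This paper studies when a first-order algorithm can be both optimal on quadratics and globally convergent. The objective is $m$-strongly convex with an $L$-Lipschitz gradient, and $\kappa:=L/m$. The best possible rate on quadratics is $q:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [1], and the tuned Heavy-ball algorithm attains it [2].

Lessard, Recht and Packard [3] found that this algorithm can cycle when $\kappa=25$. Badithela and Seiler [4] located its stability boundary at $\kappa_S=9+4\sqrt5$. Later work showed that no retuning gives acceleration on the whole class [5] and found the exact worst-case rate of the tuned algorithm [6]. For time-invariant algorithms, attaining $q$ is a gain margin problem whose solution is the Heavy-ball transfer function [7], [8]. The C²-Momentum algorithm of Van Scoy and Lessard [9] converges globally for every $\kappa$. It equals Heavy-ball below $\kappa_S$ and gives up the rate $q$ above $\kappa_S$. These results leave open whether $\kappa_S$ limits all algorithms with predetermined coefficients.

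Our main contribution is to show that it does not, and to bracket the true limit.

1. Every fixed-step algorithm with rate $q$ on quadratics has dimension-free worst-case rate at least $4q/3$. This exceeds one for $\kappa>49$ (Section III-A).
2. For $\kappa\le39$, a periodic algorithm has rate $q$ on quadratics and converges globally. Its asymptotic rate is at most $q$, from every initial point, on each objective that is twice differentiable at its minimizer (Section III-B). This improves the rate in [9] for $\kappa_S<\kappa\le39$.
3. There is an absolute constant $\rho_*\in[4/3,\,29/21)$ such that the boundary is given by $\rho_*q=1$. Beyond it, the best worst-case rate of such algorithms is exactly $\rho_*q$ (Section III-C).

The lower bound allows arbitrary memory and time variation. It uses functions of $N+1$ variables at iteration $N$, and it does not cover adaptive or randomized algorithms. The constructions work in every dimension.

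The analysis draws on performance estimation and interpolation [10], [11], cyclic monotonicity [12], and the associated multipliers [13]. The elimination step in the lower bound is the stochastic complementation of Markov chain theory [14]. The construction switches between two updates. One is the constant-momentum limit of the optimized gradient method [15], and the other is its mirror image. Different realizations of one Chebyshev polynomial were compared under Hessian variation in [16], for two-term recurrences. Periodic algorithms were considered in [8], where they were shown not to improve the rate on quadratics.

## II. BACKGROUND

### A. Fixed-Step Algorithms

Fix $0<m<L$. Let $S(m,L)$ be the set of $m$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients, over all finite $d$. The minimizer is $x^*$. A *fixed-step algorithm* has the form

$$x_k=x_0-\sum_{j<k}h_{kj}\nabla f(x_j),\tag{1}$$

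where the real numbers $h_{kj}$ depend only on $k,j,m,L$. Each iteration costs one gradient. An *$N$-step method* is (1) for $k\le N$, with output $x_N$.

Let $C_N$ be the supremum of $\|x_N-x^*\|/\|x_0-x^*\|$ over $f\in S(m,L)$ and $x_0\ne x^*$. Let $Q_N$ be the same supremum over the quadratics in $S(m,L)$. Define

$$\rho_S:=\limsup_{N\to\infty}C_N^{1/N},\qquad \rho_Q:=\limsup_{N\to\infty}Q_N^{1/N}.$$

We call the algorithm *globally convergent* if $C_N\to0$.

Set $t_*:=(L+m)/(L-m)=(q+q^{-1})/2$. On a quadratic with Hessian $H$,

$$x_N-x^*=p\Big(t_*I-\tfrac{2}{L-m}H\Big)(x_0-x^*),\tag{2}$$

where $p$ is a polynomial of degree at most $N$ with $p(t_*)=1$. Hence $Q_N=\|p\|:=\max_{[-1,1]}|p|$. The extremal property of the Chebyshev polynomial $T_N$ gives

$$Q_N\ge\frac1{T_N(t_*)}=\frac{2q^N}{1+q^{2N}}.\tag{3}$$

We call an algorithm *tuned* if $\rho_Q=q$. By (3), this means that $Q_N^{1/N}\to q$.

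### B. Loop Transformation

Let $\mathcal G$ be the set of 1-Lipschitz gradient maps $\phi:\mathbb R^d\to\mathbb R^d$ with $\phi(0)=0$, over all $d$. For every $f\in S(m,L)$ and every base point $x$, the map

$$\phi(y):=t_*y-\tfrac2{L-m}\big(\nabla f(x+y)-\nabla f(x)\big)\tag{4}$$

belongs to $\mathcal G$. Every element of $\mathcal G$ arises in this way with $x=x^*$.

*Definition 1:* An *$N$-query scheme* takes an input $y_0$ and forms $y_1,\dots,y_N$, where $y_k$ is a fixed real linear combination of $y_0,\phi(y_0),\dots,\phi(y_{k-1})$. Its *gain* is the supremum of $\|y_N\|/\|y_0\|$ over $\phi\in\mathcal G$ and $y_0\neq0$. Its *polynomial* $p$ is defined by $y_N=p(t)y_0$ for $\phi(y)=ty$.

*Lemma 1:*

(a) An $N$-step method defines an $N$-query scheme with gain $C_N$ and the polynomial in (2).

(b) An $(n-1)$-query scheme with polynomial $S$ and gain $K$ defines an $n$-step method with polynomial $1-(t_*-t)S(t)$ and $C_n\le1+(t_*+1)K$.

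*Proof:* For (a), use (4) with $x=x^*$ and put $y_k=x_k-x^*$.

For (b), use (4) with $x=x_0$. Run the scheme on $y_0=2\nabla f(x_0)/(L-m)$ and return $x_0-y_{n-1}$. This has the form (1) and uses $n$ gradients. In general $\|y_0\|\le(t_*+1)\|x_0-x^*\|$. If $\phi(y)=ty$, then $y_0=(t_*-t)(x_0-x^*)$. ■

### C. Integral Quadratic Constraints

Consider finitely many pairs $(y_i,u_i)$, including $(y_\circ,u_\circ)=(0,0)$. Define

$$a_i:=y_i+u_i,\qquad b_i:=y_i-u_i,\qquad c_{ij}:=\langle a_i,b_i-b_j\rangle .$$

*Lemma 2 ([11], [12]):* There is $\phi\in\mathcal G$ with $\phi(y_i)=u_i$ for all $i$ if and only if the sum of $c_{ij}$ over the edges $(i,j)$ of every closed walk on the index set is nonnegative.

*Proof:* A map $\phi$ with $\phi(0)=0$ lies in $\mathcal G$ exactly when $y+\phi(y)$ is the 2-Lipschitz gradient of a convex function. By the interpolation theorem of [11], such a function fits the data exactly when there are numbers $g_i$ with

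$$g_j\ge g_i+\langle a_i,y_j-y_i\rangle+\tfrac14\|a_i-a_j\|^2\quad\text{for all }i,j.$$

With $F_i:=2g_i-\|a_i\|^2/2$, this reads $c_{ij}\ge F_i-F_j$. Such numbers $F_i$ exist exactly when no closed walk has a negative sum. ■

Each closed walk thus gives an IQC. The walk $\circ,k,k-1,\dots,0,\circ$ gives the off-by-one IQC. We will build other walks by inserting an index $k$ into an edge $(i,j)$. This changes the sum by

$$\begin{aligned}c_{ik}+c_{kj}-c_{ij}&=\langle a_k-a_i,\,b_k-b_j\rangle\\&=\big\|y_k-\tfrac{a_i+b_j}2\big\|^2-\big\|u_k-\tfrac{a_i-b_j}2\big\|^2 .\end{aligned}\tag{5}$$

### D. Heavy-ball Stability Boundary

The tuned Heavy-ball algorithm is

$$x_{k+1}=x_k-\tfrac{4}{(\sqrt L+\sqrt m)^2}\nabla f(x_k)+q^2(x_k-x_{k-1}),\qquad x_{-1}=x_0 .$$

Its boundary is given in [4] by $\rho_\infty q=1$, where $\rho_\infty=(1+\sqrt5)/2$. This is $\kappa_S=9+4\sqrt5$. (The expression $9+5\sqrt{14}$ in parts of [4] is a misprint for this value.) The exact ratio $\rho_S/q$ for Heavy-ball equals $1.618\ldots$ at $\kappa_S$ and tends to $1.7129\ldots$ as $\kappa\to\infty$ [6]. We now minimize this ratio over all tuned algorithms.

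## III. RESULTS

### A. Analytical Lower Bound on Convergence Rate

A polynomial of degree $N$ that is bounded on $[-1,1]$ can grow like $(2t)^N$. The next lemma shows that a bound on the gain reduces the factor $2$ to $3/2$.

*Lemma 3 (Growth):* If an $N$-query scheme has gain $C$ and polynomial $p$, then

$$|p(t)|\le C\Big(\frac{3t+1}2\Big)^N\qquad\text{for all }t>1.\tag{6}$$

*Proof:* Fix $\bar C>C$ and put $I_k:=\{\circ,0,\dots,k-1\}$. Treat $y_0,u_0,\dots,u_{N-1}$ as independent real variables, with $u_k$ in place of $\phi(y_k)$. Each $y_k$ is then a linear form and each $c_{ij}$ is a quadratic form. A *circulation* is an array $\mu_{ij}\ge0$ with $\sum_j\mu_{ij}=\sum_j\mu_{ji}$ for every $i$.

*Step 1: A multiplier exists.* We claim that some circulation $\mu$ on $I_N$ satisfies

$$\bar C^2y_0^2-y_N^2-\sum\mu_{ij}c_{ij}\ge0\tag{7}$$

for all values of the variables. Otherwise the forms on the left make up a convex set that misses the open cone of positive definite forms. Separation gives a nonzero positive semidefinite matrix whose inner product with each of these forms is nonpositive.

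Write this matrix as the Gram matrix of vectors $y_0,u_0,\dots,u_{N-1}\in\mathbb R^{N+1}$. Taking $\mu=0$ gives $\|y_N\|\ge\bar C\|y_0\|$. Taking large multiples of closed walks shows that Lemma 2 applies, so $u_k=\phi(y_k)$ for some $\phi\in\mathcal G$. If $y_0=0$, then all the vectors vanish by induction, which is excluded. Thus the gain is at least $\bar C$, a contradiction.

*Step 2: Elimination of indices.* Start from $\mu^N:=\mu$. Given a circulation $\mu^{k+1}$ on $I_{k+1}$, define for $i,j\in I_k$

$$\sigma:=\sum_{i\in I_k}\mu^{k+1}_{ik}=\sum_{j\in I_k}\mu^{k+1}_{kj},\qquad \nu_{ij}:=\frac{\mu^{k+1}_{ik}\mu^{k+1}_{kj}}\sigma,\qquad \mu^k_{ij}:=\mu^{k+1}_{ij}+\nu_{ij}.$$

If $\sigma=0$, take $\nu=0$ and set all averages below to zero. For every array $d$ with zero diagonal,

$$\sum\mu^{k+1}_{ij}d_{ij}-\sum\mu^k_{ij}d_{ij}=\sum\nu_{ij}(d_{ik}+d_{kj}-d_{ij}).\tag{8}$$

Taking $d_{ij}=F_i-F_j$ with arbitrary $F$ shows that $\mu^k$ is a circulation. Also $\nu\le\mu^k$ and $\sum\nu_{ij}=\sigma$.

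Define $V_k:=\bar C^2y_0^2-\sum\mu^k_{ij}c_{ij}$. Let $\bar a$ be the average of the $a_i$ with weights $\mu^{k+1}_{ik}/\sigma$, and $\bar b$ the average of the $b_j$ with weights $\mu^{k+1}_{kj}/\sigma$. Since $\nu$ has product form, (5) and (8) give

$$V_{k+1}=V_k-\sigma(a_k-\bar a)(b_k-\bar b)=V_k-\sigma v^2+\sigma w^2,\tag{9}$$

where $v:=y_k-(\bar a+\bar b)/2$ and $w:=u_k-(\bar a-\bar b)/2$.

Neither $V_k$ nor $v$ depends on $u_k$, and $u_k$ can be chosen so that $w=0$. Since $V_N\ge y_N^2$ by (7), backward induction shows that

$$V_k\ge\sigma v^2\tag{10}$$

for every $k<N$ and all values of the variables.

*Step 3: Evaluation at slope $t$.* Put $y_0=1$, $u_k=ty_k$ and $\tau:=t^2-1$. Then $c_{ij}=-\tau y_i(y_i-y_j)$. Because $\mu^k$ is a circulation,

$$V_k=\bar C^2+\frac\tau2\sum\mu^k_{ij}(y_i-y_j)^2 .$$

Define the signed sum

$$D_k:=\tau\sum\mu^k_{ij}(y_i-y_j)|y_i-y_j|,$$

so that $|D_k|\le2V_k$. Let $\Delta$ be the average of $y_i-y_j$ with weights $\nu_{ij}/\sigma$. Substitution gives $w=tv+\tau\Delta/2$.

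Keep only the terms of this average that have the sign of $\Delta$. Cauchy–Schwarz and $\nu\le\mu^k$ then give

$$\tau\sigma\Delta^2\le\tau\max_\pm\sum\mu^k_{ij}(y_i-y_j)_\pm^2\le V_k+\tfrac12|D_k|.$$

By (9), (10) and the triangle inequality in $\mathbb R^2$,

$$\begin{aligned}\sqrt{V_{k+1}}&\le\sqrt{V_k+\tau\sigma v^2}+\tfrac\tau2\sqrt\sigma\,|\Delta|\\&\le t\sqrt{V_k}+\tfrac t2\sqrt{V_k+\tfrac12|D_k|}.\end{aligned}\tag{11}$$

To bound $D_{k+1}$, note that all real $\alpha,\beta$ satisfy

$$\big|\alpha|\alpha|+\beta|\beta|-(\alpha+\beta)|\alpha+\beta|\big|\le2|\alpha+\beta|\min(|\alpha|,|\beta|).$$

Indeed, the left side is $2|\alpha\beta|$ for equal signs, and equality holds for opposite signs. The right side is at most $|\alpha+\beta|\sqrt{2(\alpha^2+\beta^2)}$. Use this in (8) with $\alpha=y_i-y_k$ and $\beta=y_k-y_j$. Cauchy–Schwarz yields

$$|D_{k+1}|\le2V_k+2\sqrt{2V_kV_{k+1}}.\tag{12}$$

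*Step 4: Induction.* Let $Z:=(3t+1)/2>2$. We show that

$$V_k\le\bar C^2Z^{2k},\qquad|D_k|\le4\bar C^2Z^{2k-1}.$$

This holds at $k=0$, where $V_0=\bar C^2$ and $D_0=0$. If it holds at $k$, then (11) gives

$$\sqrt{V_{k+1}}\le\bar CZ^k\Big(t+\frac t2\sqrt{1+2/Z}\Big)\le\bar CZ^k\Big(\frac{3t}2+\frac t{2Z}\Big)\le\bar CZ^{k+1}.$$

The bound on $D_{k+1}$ follows from (12) and $2/Z+2\sqrt2<4$. Finally, $p(t)^2=y_N^2\le V_N$. Let $\bar C\downarrow C$. ■

*Theorem 1:* Let $0<\epsilon<q$ and $B_\epsilon:=(3+2\epsilon+3\epsilon^2)/4$. There is $\omega\in(0,1)$, depending only on $q$ and $\epsilon$, such that every $N$-step method satisfies

$$q^N\le Q_N^{1-\omega}\big(C_NB_\epsilon^N\big)^\omega.\tag{13}$$

Consequently:

(a) Every tuned algorithm has $\liminf_N C_N^{1/N}\ge4q/3$.

(b) For each $\kappa>49$ there is $q'>q$ such that every fixed-step algorithm with $\rho_S\le1$ has $\rho_Q\ge q'$.

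*Proof:* Let $p$ be the polynomial of the method and define the polynomial

$$F_p(z):=z^Np\big((z+z^{-1})/2\big).\tag{14}$$

Then $F_p(q)=q^N$, and $|F_p|\le Q_N$ on the unit circle. Lemmas 1 and 3 give $|F_p|\le C_NB_\epsilon^N$ on $[0,\epsilon]$.

Let $\omega$ be the harmonic measure at $q$ of the slit $[0,\epsilon]$, in the unit disk with that slit removed. Since $\log|F_p|$ is subharmonic, (13) follows. This is the two-constants theorem [17].

For (a), take $N$th roots, let $N\to\infty$, and then let $\epsilon\to0$. For (b), $\kappa>49$ means $q>3/4$. Choose $\epsilon$ with $B_\epsilon<q$ and put $q':=q(q/B_\epsilon)^{\omega/(1-\omega)}$. ■

Inequality (13) treats each horizon separately. It therefore also covers coefficients that depend on the horizon and outputs that differ from the query points.

The growth also occurs on a single function on $\ell_2$. For each $N$, rescale a nearly worst instance so that its minimizer and minimum are zero, $\|x_0\|=1/N$, and $\|x_N\|\ge C_N/(2N)$. On the direct sum of these instances, a tuned algorithm diverges exponentially when $\kappa>49$.

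### B. Construction of a Periodic Algorithm

The construction has three parts. We first build schemes of gain at most one whose polynomials grow like $(3t/2)^k$, matching Lemma 3. We then expand general polynomials in these. Finally, we apply the expansion to a factor of the Chebyshev polynomial.

Let $s_k$ be the 4-periodic sequence with $(s_0,s_1,s_2,s_3)=(1,-1,-1,1)$. Start from $v_0=y_0$ and $\hat a_0=\hat b_0=0$, and iterate

$$\begin{aligned}
y_k&=v_k+\tfrac12(\hat a_k+\hat b_k),\\
v_{k+1}&=s_k\big(\phi(y_k)-\tfrac12(\hat a_k-\hat b_k)\big),\\
(\hat a_{k+1},\hat b_{k+1})&=\begin{cases}(y_k+\phi(y_k),\ \hat b_k),&s_k=1,\\(\hat a_k,\ y_k-\phi(y_k)),&s_k=-1.\end{cases}
\end{aligned}\tag{15}$$

Computing $v_0,\dots,v_n$ takes $n$ queries.

*Lemma 4:* For every $\phi\in\mathcal G$ and every $k$, $\|v_k\|\le\|y_0\|$. If $\phi(y)=ty$, then $v_k=s_0\cdots s_{k-1}W_k(t)y_0$, where $W_0=1$, $W_1=t$ and

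$$W_{k+2}=\frac{3t+s_k}2W_{k+1}-\frac{1+s_kt}2W_k.\tag{16}$$

*Proof:* Put $u_k=\phi(y_k)$. We maintain a closed walk with a marked edge $(i,j)$ such that $(\hat a_k,\hat b_k)=(a_i,b_j)$. Start with the loop $(\circ,\circ)$. At step $k$, insert $k$ into the marked edge. Then mark $(k,j)$ if $s_k=1$, and $(i,k)$ otherwise.

By (5), this insertion adds $\|v_k\|^2-\|v_{k+1}\|^2$ to the sum along the walk. The sum telescopes and is nonnegative by Lemma 2. This proves the first claim.

For $\phi(y)=ty$, put

$$e_k:=s_kv_{k+1}-tv_k=\tfrac12\big((t-1)\hat a_k+(t+1)\hat b_k\big).$$

The register updated in (15) increases by $v_k+v_{k+1}$. Hence $e_{k+1}-e_k=(t-s_k)(v_k+v_{k+1})/2$, which rearranges to (16). ■

Since $s_{-1}=1$, equation (16) also holds at $k=-1$ with $W_{-1}:=1$. Its transition matrix over one period, starting at $k=-1$, is

$$\Phi(t):=A_-^2A_+^2,\qquad A_\pm:=\begin{bmatrix}0&1\\-\frac{1\pm t}2&\frac{3t\pm1}2\end{bmatrix}.$$

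Multiplication gives

$$\operatorname{tr}\Phi=\frac{81t^4-74t^2+9}{16},\qquad\det\Phi=\frac{(1-t^2)^2}{16}.\tag{17}$$

Set $R:=1.907$ and $r:=\sqrt R<29/21$. Let $\mathcal E$ be the filled ellipse $\{(z+z^{-1})/2:\ 1\le|z|\le r\}$.

*Lemma 5:* Let $t\in\mathbb C$ lie outside the interior of $\mathcal E$. Then $\Phi(t)$ has one eigenvalue strictly inside the unit circle and one strictly outside. Moreover, $(1,1)^T$ is not an eigenvector.

*Proof:* Put $\xi:=2t^2-1$. By (17), a number $\lambda$ with $|\lambda|=1$ is an eigenvalue exactly when

$$81\xi^2+14\xi-31=64\lambda+(1-\xi)^2\bar\lambda.\tag{18}$$

We first exclude this on $\partial\mathcal E$, where $\xi=(Re^{i\theta}+R^{-1}e^{-i\theta})/2$ for some real $\theta$. Define

$$X:=e^{-2i\theta}(81\xi^2+14\xi-31),\qquad Y:=e^{-4i\theta}(1-\xi)^2 .$$

Equation (18) says that $X=64\eta+Y\bar\eta$ with $\eta=\lambda e^{-2i\theta}$. Since $|Y|<5$, it implies

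$$\operatorname{Re}X\le|64+Y|\le64+\operatorname{Re}Y+\frac{|Y|^2}{128}<64.2+\operatorname{Re}Y.\tag{19}$$

On the other hand,

$$\begin{aligned}\operatorname{Re}(X-Y)-64={}&\big(\tfrac{81R^2}4-64\big)+7R\cos\theta+\big(\tfrac{19}2-\tfrac{R^2}4\big)\cos2\theta\\&+\big(R+\tfrac7R\big)\cos3\theta+\big(\tfrac{81}{4R^2}-\tfrac32\big)\cos4\theta\\&+\tfrac1R\cos5\theta-\tfrac1{4R^2}\cos6\theta .\end{aligned}$$

The last term has modulus below $0.07$. Rounding the other six coefficients to two decimals costs at most $0.03$. The expression is therefore at least $g(\theta)-0.1$, where

$$g:=9.64+13.35\cos\theta+8.59\cos2\theta+5.58\cos3\theta+4.07\cos4\theta+0.52\cos5\theta .$$

With $x:=2\cos\theta$, the following identities are exact:

$$\begin{aligned}2g&=0.52x^5+4.07x^4+2.98x^3-7.69x^2-0.79x+10.24\\&=(x+1.5)^2\,h(x)+0.6125(x+1.5)+0.720625,\\ h(x)&:=0.52x^3+2.51x^2-5.72x+3.8225 .\end{aligned}$$

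On $[-2,0]$ we have $h\ge3.8$, so $2g\ge0.720625-0.6125^2/15.2>0.69$. On $[0,2]$ we have $h>0$, because $5.72^2<4(2.51)(3.8225)$, so again $2g>0.69$. Thus $\operatorname{Re}(X-Y)>64.24$, contradicting (19).

For $|\lambda|=1$, equation (18) has degree exactly four in $t$. Its roots depend continuously on $\lambda$ and never meet $\partial\mathcal E$. At $\lambda=1$ they are $\pm1$ and $\pm i/\sqrt{10}$, which are interior to $\mathcal E$. Hence the roots are interior for every $|\lambda|=1$.

The number of eigenvalues in the unit disk is therefore constant on the connected set $\mathbb C\setminus\operatorname{int}\mathcal E$. It equals one, since $|\operatorname{tr}\Phi|>1+|\det\Phi|$ for large $t$.

Finally, $\Phi(1,1)^T=(W_3,W_4)^T$, and (16) gives

$$8(W_4-W_3)=(t-1)(27t^3+3t^2-15t+1).$$

The cubic has signs $-,+,-,+$ at $-1,0,\frac12,1$. So $W_3=W_4$ only at points of $[-1,1]$. ■

*Lemma 6 (Realization):* There is an absolute constant $K_0$ with the following property. Every real polynomial $S$ of degree $n\ge1$ is the polynomial of an $n$-query scheme with gain at most $K_0\max_{\mathcal E}|S|$.

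*Proof:* Since $\deg W_k=k$, we can write $S=\sum_{k\le n}\gamma_kW_k$. Set $\|S\|_1:=\sum|\gamma_k|$. By Lemma 4, the scheme (15) with output $\sum\gamma_ks_0\cdots s_{k-1}v_k$ has polynomial $S$ and gain at most $\|S\|_1$. It remains to bound this norm.

Complete the complex polynomials in $\|\cdot\|_1$, which gives a copy of $\ell_1$. Rewrite (16) as

$$t\,(3W_{k+1}-s_kW_k)=2W_{k+2}-s_kW_{k+1}+W_k.\tag{20}$$

Then $\|tW_0\|_1=1$ and $\|tW_{k+1}\|_1\le(4+\|tW_k\|_1)/3$. Multiplication by $t$ thus extends to an operator $\mathcal M$ of norm at most two.

Fix $\zeta\notin\operatorname{int}\mathcal E$. We show that the adjoint of $\zeta-\mathcal M$ is bijective. Given a bounded functional $\ell$, we seek a bounded functional $\ell'$ with $\ell'\circ(\zeta-\mathcal M)=\ell$. Put $z_k:=\ell'(W_k)$. The polynomials $W_0$ and $3W_{k+1}-s_kW_k$, $k\ge0$, form a basis. By (20), the equation is therefore equivalent to

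$$\begin{aligned}\zeta z_0-z_1&=\ell(W_0),\\(3\zeta+s_k)z_{k+1}-(1+s_k\zeta)z_k-2z_{k+2}&=\ell(3W_{k+1}-s_kW_k),\quad k\ge0.\end{aligned}$$

The second line is the periodic recurrence (16) at $t=\zeta$ with bounded forcing. Its step matrices are invertible because $\zeta\ne\pm1$. By Lemma 5 it has a bounded solution, found by summing the stable mode forward and the unstable mode backward. Any two bounded solutions differ by a multiple of the decaying homogeneous solution $z^s$.

If $\zeta z^s_0=z^s_1$, then $z^s_k$ is proportional to $W_k(\zeta)$, so $(1,1)^T$ is an eigenvector of $\Phi(\zeta)$. Lemma 5 excludes this. The first line therefore selects exactly one bounded solution.

It follows that the spectrum of $\mathcal M$ is interior to $\mathcal E$. Hence

$$S=S(\mathcal M)W_0=\frac1{2\pi i}\oint_{\partial\mathcal E}S(\zeta)(\zeta-\mathcal M)^{-1}W_0\,d\zeta .$$

The resolvent is bounded on $\partial\mathcal E$, which gives $\|S\|_1\le K_0\max_{\mathcal E}|S|$. ■

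*Theorem 2:* Let $1<\kappa\le39$.

(a) There are $K<\infty$ and $\gamma<1$, depending only on $\kappa$, such that for all large $n$ some $n$-step method has

$$Q_n=1/T_n(t_*),\qquad C_n\le K\gamma^n .$$

(b) There is a fixed-step algorithm with a periodic update rule such that $Q_N=O(Nq^N)$ and $\rho_S<1$. If $f\in S(m,L)$ is twice differentiable at $x^*$, then its iterates satisfy $\limsup_k\|x_k-x^*\|^{1/k}\le q$ for every $x_0$.

*Proof:* Since $\sqrt{39}<25/4$, we have $q<21/29$. Thus $rq<1$ and $t_*\notin\mathcal E$.

(a) Let $\delta:=(t_*-1)/4$, and let $d_0>0$ be the distance from $[-1,1]$ to $\partial\mathcal E$. Choose $c\in(0,\frac12)$ so small that $rq\,((t_*+1)/d_0)^c<1$ and, for all large $n$, $T_n$ has at least $J:=\lfloor cn\rfloor$ zeros in $[-\delta,\delta]$. Select such zeros $t_1,\dots,t_J$ and factor

$$\frac{T_n(t)}{T_n(t_*)}=P(t)\prod_{i=1}^J\frac{t-t_i}{t_*-t_i}.$$

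Then $P(t_*)=1$. On $\partial\mathcal E$ we have $|T_n|\le r^n$, so for large $n$

$$|P|\le2(rq)^n\big((t_*+1)/d_0\big)^J\le1 .$$

The polynomial $(1-P)/(t_*-t)$ has degree $n-J-1$ and modulus at most $2/\operatorname{dist}(t_*,\mathcal E)$ on $\mathcal E$. Lemmas 6 and 1(b) give an $(n-J)$-step method with polynomial $P$. On all of $S(m,L)$, it multiplies the error by at most a constant $K_1$ independent of $n$.

Follow it by $J$ gradient steps of sizes $2/((L-m)(t_*-t_i))$. With (4) based at $x^*$, step $i$ maps the error $e$ to $(\phi(e)-t_ie)/(t_*-t_i)$. These steps supply the remaining factors of $T_n$. Each contracts the error by a factor of at most $(1+\delta)/(t_*-\delta)<1$. Hence

$$C_n\le K_1\Big(\frac{1+\delta}{t_*-\delta}\Big)^{\lfloor cn\rfloor}.$$

(b) Fix $n$ with $C_n\le1/4$ and $q^{2n}\le1/4$. Let $\Psi(x)$ be the output of the method in (a) started at $x$. Define

$$X_{j+1}=(1+q^{2n})\Psi(X_j)-q^{2n}X_{j-1},\qquad X_{-1}=X_0=x_0.\tag{21}$$

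Listing all gradient evaluation points gives an algorithm of the form (1), with period $n$ and $x_{jn}=X_j$. Within period $j$, every error is at most a fixed multiple of $\|e_j\|$, where $e_j:=X_j-x^*$.

For every $f\in S(m,L)$,

$$\|e_{j+1}\|\le\tfrac5{16}\|e_j\|+\tfrac14\|e_{j-1}\| .$$

Thus $\|e_j\|\le(3/4)^j\|e_0\|$, and $\rho_S<1$.

For a quadratic, consider an eigenspace corresponding to $t\in[-1,1]$ in (2). By (3), equation (21) becomes

$$e_{j+1}=2q^nT_n(t)e_j-q^{2n}e_{j-1}.\tag{22}$$

Its solution is $e_j=q^{nj}(U_j-q^nU_{j-1})e_0$, where the Chebyshev polynomials $U_j$ of the second kind are evaluated at $T_n(t)\in[-1,1]$. Hence $\|e_j\|\le(2j+1)q^{nj}\|e_0\|$, and $Q_N=O(Nq^N)$.

If $f$ is twice differentiable at $x^*$, the map $(X_j,X_{j-1})\mapsto(X_{j+1},X_j)$ is differentiable at its fixed point. Its linearization is (22), which has spectral radius $q^n$. For each $\epsilon>0$, a suitable norm of the error then contracts by $q^n+\epsilon$ near the fixed point [18, Sec. 10.1]. Every trajectory enters this neighborhood because $\rho_S<1$. This proves the last claim. ■

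The algorithm stores a fixed number of vectors, since the sum in Lemma 6 can be accumulated while (15) runs. We have not optimized the period, which may be long.

### C. Existence of a Sharp Boundary

The last result shows that one constant, independent of $\kappa$, governs the problem. It takes the place of $\rho_\infty$ in the boundary equation of [4].

*Theorem 3:* There is an absolute constant $\rho_*\in[4/3,\,29/21)$ such that the following hold for every $\kappa>1$.

(a) Every tuned algorithm has $\liminf_NC_N^{1/N}\ge\rho_*q$.

(b) If $\rho_*q<1$, some tuned algorithm is globally convergent.

(c) If $\rho_*q\ge1$, some tuned algorithm has $\rho_S=\rho_*q$.

In particular, tuned globally convergent algorithms exist for $\kappa<\kappa_*$ and do not exist for $\kappa>\kappa_*$, where

$$\kappa_*:=\Big(\frac{\rho_*+1}{\rho_*-1}\Big)^2\in(39,49].$$

*Proof:* Consider a sequence of schemes with query counts $N\to\infty$, gains $C$ and nonzero polynomials $p$. Define $F_p$ by (14), so that $|F_p|\le\|p\|$ on the unit disk. Call the sequence *extremal* if $(|F_p(z_0)|/\|p\|)^{1/N}\to1$ for some fixed $z_0\in(0,1)$. The two-constants theorem then gives

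$$\big(\max_\Lambda|F_p|/\|p\|\big)^{1/N}\to1\tag{23}$$

for every closed interval $\Lambda\subset[0,1)$ of positive length. Let $\rho_*$ be the infimum of $\liminf(C/\|p\|)^{1/N}$ over all extremal sequences.

Lemma 3 and (23) with $\Lambda=[0,\epsilon]$ give $\rho_*\ge1/B_\epsilon$. Hence $\rho_*\ge4/3$. The polynomials $p=T_N$ have $F_p=(1+z^{2N})/2$, so Lemma 6 gives $\rho_*\le r$. A tuned algorithm defines an extremal sequence with $z_0=q$, which proves (a).

For (b) and (c), fix $\epsilon>0$ and put $\gamma:=\rho_*q+\epsilon$. In case (b), take $\epsilon$ so small that $\gamma<1$. For small $\eta>0$, choose an extremal sequence with $C\le(\rho_*+\eta)^N\|p\|$. By (23) with $\Lambda=[q,q+\eta]$, each late member has a point $t'\in(1,t_*]$ with

$$|p(t')|\ge(q+2\eta)^{-N}\|p\| .$$

Run this scheme with $(t'/t_*)\phi\in\mathcal G$ in place of $\phi$, and divide the output by $p(t')$. If $\eta$ is small enough, the resulting scheme $\mathcal P$ has gain at most $\gamma^N$. Its polynomial $\tilde p$ satisfies $\tilde p(t_*)=1$ and $\|\tilde p\|\le(q+\epsilon)^N$.

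Keep this scheme fixed. Compute $\sum_{j<J}\mathcal P^j(y_0)$, and feed the result to any fixed $(N-1)$-query scheme with polynomial $(1-\tilde p)/(t_*-t)$. This uses $JN-1$ queries and has polynomial $(1-\tilde p^J)/(t_*-t)$. Lemma 1(b) gives a $JN$-step method with

$$Q_{JN}\le(q+\epsilon)^{JN},\qquad C_{JN}\le K\sum_{j<J}\gamma^{Nj},$$

where $K$ does not depend on $J$.

In case (b) the sum is bounded in $J$, and we append a fixed number of gradient steps of size $2/(L+m)$. For large $J$ we obtain an $n$-step method with $Q_n\le(q+2\epsilon)^n$ and

$$C_n\le\tfrac12\ \text{ in case (b)},\qquad C_n\le(\rho_*q+2\epsilon)^n\ \text{ in case (c)}.$$

Take such methods for a sequence $\epsilon_i\downarrow0$. Let method $i$ have $n_i$ steps, and let $K_i\ge1$ bound the error amplification at all its intermediate iterates. Run the methods in order, repeating method $i$ a total of $M_i\ge i(n_{i+1}+\log_2K_{i+1})$ times.

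Suppose iteration $N$ falls in a run of method $i+1$. The unfinished run has length at most $N/i$ and amplification at most $2^{M_i/i}\le2^{N/i}$. It therefore does not affect the rates. Multiplying the bounds for the finished runs gives $\rho_Q\le q$, so the algorithm is tuned. In case (b), $C_N\le2^{-M_i+M_i/i}\to0$. In case (c), $\rho_S\le\rho_*q$, and (a) gives equality. ■

## IV. CONCLUSIONS

We studied deterministic fixed-step algorithms that attain the optimal rate on quadratics, with convergence required uniformly in the dimension. The Heavy-ball boundary $9+4\sqrt5$ can be more than doubled: a periodic algorithm remains globally convergent up to condition ratio 39. No choice of coefficients or memory moves the boundary past 49. The corresponding constant falls from $1.618\ldots$ to a value $\rho_*$ between $4/3$ and $1.381$. Its exact value remains open. It is also open how much of the improvement is possible with a short period, and where the boundary lies for functions of one variable.
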